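# Multi-Layer Crossing Minimization without Transitivity: A Tight Bound in Terms of the Flow Defect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard integer program for multi-layer crossing minimization becomes a Min UnCut problem when its 3-cycle constraints are deleted. We determine how much this deletion can lose. The *defect* $b$ of a proper layered graph is the largest number of edges between two consecutive layers, minus the largest number of edge-disjoint monotone paths through all layers. We prove that the optimum drops by a factor of $O(1+b)$, whatever the size of the graph and the number of layers, and that this order is attained. This gives a randomized $O((1+b)\sqrt{\log n})$-approximation algorithm and a polynomially separable relaxation with integrality gap $O((1+b)\log n)$. For $b=0$, that is, under flow conservation at all inner nodes, the problem has the same approximability as Min UnCut, up to a constant factor and a polynomial change of size. We also obtain a randomized $O(\sqrt{\log n})$-approximation for storylines whose characters are present throughout, and a quadratic-time procedure that turns any relaxed solution of value zero into a crossing-free drawing.

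**Keywords:** Crossing number, layered graphs, tournaments, integrality gap, approximation

## 1 Introduction

A *drawing* of a proper layered graph consists of a linear order of each layer. Two edges between the same layers *cross* if their upper and lower ends appear in opposite orders. The *Multi-Layer Crossing Minimization* (MLCM) problem asks for a drawing with the fewest crossings. It is the central step of the layout method of Sugiyama et al. (1981), and it is $\mathcal{NP}$-hard already for two layers (Garey and Johnson, 1983).

Jünger, Lee, Mutzel and Odenthal (1997) formulated (MLCM) as an integer program and found several classes of facets. Their experiments left open whether such relaxations can give reliable lower bounds. Healy and Kuusik (1999) added inequalities from the vertex-exchange graph. Later exact methods use cut polytopes and semidefinite programming (Buchheim et al., 2010, Chimani et al., 2012, Gronemann et al., 2016). Approximation guarantees are known for two layers, for instance when one layer is fixed (Eades and Wormald, 1994) or under degree conditions (Shahrokhi et al., 2001). We know of no comparable guarantee for arbitrarily many layers.

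The integer program has two kinds of constraints. One kind detects crossings, and the other, the 3-cycle constraints, makes the order of each layer transitive. Randerath et al. (2001) stated that transitivity is not needed to decide whether the optimum is zero. Brückner et al. (2022) showed this to be equivalent to the Hanani–Tutte theorem for level planarity of Fulek et al. (2013). A crossing-free drawing can be found in linear time by other means (Jünger and Leipert, 2002), but the simple procedures proposed for extracting one from the relaxed system are incorrect (Fink et al., 2024). For positive optima, Fulek et al. (2012) found unbounded gaps between the analogous parameters of monotone drawings.

In this paper, we show that the loss caused by deleting the 3-cycle constraints is controlled by the defect $b$. Every solution of the relaxed program can be rounded to a drawing at a loss of a factor of at most $1200+11b$, and a loss of order $b$ does occur. The defect is zero exactly when every inner node has as many edges to the previous layer as to the next one. This includes Sankey diagrams in which all flow runs from the first layer to the last. It also includes the vertex-edge-face incidence graphs of 3-polytopes. (The one instance that neither algorithm of Jünger et al. could solve came from a face lattice.) Our constants are large, and we make no computational claims.

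The rounding uses QuickSort on tournaments, as analyzed by Ailon et al. (2008). That it preserves expected ranks goes back to Ailon and Mohri (2010). The closest recent work is a preprint on static and offline dynamic linear arrangement (arXiv:2612.36378), which also draws on tournaments and Min UnCut. We claim no priority for that general plan, nor for the case $h=\infty$ of Theorem 5. Crossing minimization poses two further difficulties. The edges at a node must stay consecutive at no cost at all, and paths may begin and end in any layer.

Section 2 gives the formulations and the lower bound. Section 3 proves an exact theorem on sequences of tournaments, which settles solutions of value zero. Section 4 combines it with a truncated QuickSort to prove the upper bound. Section 5 derives the polyhedral and algorithmic consequences.

## 2 The Integer Programming Formulations

Let $G=(V,E)$ have nonempty layers $V_1,\dots,V_p$, where $p\ge2$. Let $E=E_1\cup\dots\cup E_{p-1}$, where the edges of $E_r$ join $V_r$ to $V_{r+1}$. Parallel edges are allowed, and $n=|V|+|E|$. Two edges are *independent* if they have no common end. The program of Jünger et al. (1997) can be written as

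$$
\begin{array}{llll}
\min & \sum c_{ef} \\
\text{s.t.} & -c_{ef}\le x_{uv}-x_{u'v'}\le c_{ef} & e=uu',\ f=vv'\in E_r \text{ independent} & (1)\\
& x_{uv}+x_{vu}=1 & u,v\in V_r \text{ distinct} & (2)\\
& x_{uv}+x_{vw}+x_{wu}\le 2 & u,v,w\in V_r \text{ distinct} & (3)\\
& x_{uv},\,c_{ef}\in\{0,1\}.
\end{array}
$$

We denote its optimum by $\operatorname{cr}(G)$, and the optimum without the constraints (3) by $\tau(G)$. A solution of the relaxed program is a tournament $X_r$ on each layer, with $u\to v$ ("$u$ beats $v$") if $x_{uv}=1$. It pays for each *conflict*, that is, each independent pair with $x_{uv}\ne x_{u'v'}$. Clearly $\tau(G)\le\operatorname{cr}(G)$.

A *full path* runs from $V_1$ to $V_p$ and has one edge in each $E_r$. Let $F(G)$ be the maximum number of edge-disjoint full paths, which is found by a maximum flow computation. The *defect* of $G$ is

$$b(G)=\max_r|E_r|-F(G).$$

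We call $G$ *balanced* if $b(G)=0$. By flow decomposition, this holds if and only if every node of $V_r$, $1<r<p$, has equally many edges in $E_{r-1}$ and $E_r$.

**Theorem 1.** *For every $N\ge2$ there is a 5-layered graph with $b(G)\le4N$, $\tau(G)\le3$ and $\operatorname{cr}(G)\ge N$.*

*Proof.* A *heavy* edge is a bundle of $N$ parallel edges. Let $V_1=\{z,s\}$, and let $V_2,\dots,V_5$ be copies of $\{z,a_0,a_1,a_2\}$, with indices modulo 3. The set $E_1$ consists of the heavy edges $zz,sa_0,sa_1,sa_2$. For $i=0,1,2$, the set $E_{i+2}$ consists of the heavy edges $zz$, $a_ia_i$, $a_{i+1}a_{i+1}$ and the single edges $a_{i+2}a_{i+2}$ and $za_i$. Thus $b(G)\le4N$.

Let $z$ beat all other nodes of its layer, and let $a_0\to a_1\to a_2\to a_0$. The only conflicts are the three pairs $\{za_i,\,a_{i+2}a_{i+2}\}$.

In a drawing with fewer than $N$ crossings, no heavy edge is crossed. Then $a_0,a_1,a_2$ lie on the same side of $z$ in $V_2$, and the layers $V_2,\dots,V_5$ have the same order. Since $za_i$ does not cross $a_{i+1}a_{i+1}$, the node $a_i$ is nearer to $z$ than $a_{i+1}$. This cannot hold for all three $i$. □

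## 3 Solutions without Conflicts

A *module* of a tournament $T$ is a set $M$ such that each element outside $M$ either beats all of $M$ or is beaten by all of $M$. A module of a module is a module. If $M$ is a module and $A$ is any set, then $M\cap A$ is a module of the subtournament $T[A]$. We call a linear order of $T$ *faithful* if

(F1) every module is an interval, and

(F2) whenever a module is partitioned into $M'$ and $M''$ with all arcs directed from $M'$ to $M''$, the set $M'$ precedes $M''$.

The restriction of a faithful order to a module is faithful. We use the modular decomposition in the following form.

**Theorem 2. [Gallai, 1967, Ehrenfeucht et al., 1994]** *A tournament $T$ with at least two elements has a partition into modules $C_1,\dots,C_t$, $t\ge2$, of one of the following types.*

*(L) The $C_i$ are the strong components, $C_i$ beats $C_j$ for $i<j$, and every module not contained in one $C_i$ is a union of consecutive $C_i$.*

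*(P) $T$ is strongly connected, and every module other than $T$ is contained in one $C_i$.*

*The whole recursive decomposition can be computed in time $O(|T|^2)$.*

Consequently, concatenating faithful orders of the $C_i$ gives a faithful order of $T$, provided that in case (L) the parts are taken in their natural order. In case (P), any order of the parts will do.

A *link* between two tournaments is an isomorphism from a subtournament of the first to a subtournament of the second. It may be empty. Two linear orders *agree along* a link if the link is order-preserving.

**Lemma 1.** *Let $A$ and $B$ be subsets of a tournament $T$. There is a link $\theta$ between $T[A]$ and $T[B]$, nonempty if $A$ and $B$ are nonempty, with the following property. Any faithful orders of $T[A]$ and $T[B]$ that agree along $\theta$ have a common extension to a faithful order of $T$.*

*Proof.* We use induction on $|T|$. The case $|T|\le1$ is trivial. Otherwise, take the parts $C_i$ of Theorem 2, and let $\theta_i$ be the link obtained for the subsets $A\cap C_i$ and $B\cap C_i$ of $T[C_i]$. Since the $C_i$ are disjoint modules, $\theta=\bigcup_i\theta_i$ is a link. If it is empty although $A$ and $B$ are not, replace it by an arbitrary single pair.

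Consider faithful orders of $T[A]$ and $T[B]$ that agree along $\theta$. Their restrictions to $A\cap C_i$ and $B\cap C_i$ are faithful and agree along $\theta_i$. They therefore extend to a faithful order of $C_i$.

It remains to order the parts. By (F1), the order of $A$ induces an order of the parts meeting $A$, and the same holds for $B$. If $C_i$ meets both sets, then $\theta_i$ is nonempty. So the two induced orders agree on the parts they share, and hence have a common linear extension to all parts. In case (P) we take any such extension. In case (L), both induced orders are the natural one by (F2), and we take the natural order. □

**Theorem 3.** *Let $T_1,\dots,T_q$ be tournaments, with a link between each two consecutive ones. There are faithful orders of the $T_i$ that agree along all links. They can be found in time $O((q+\sum_i|T_i|)^2)$.*

*Proof.* We use induction on $q$. For $q=1$, apply Lemma 1 with $A=B=\emptyset$. For $q\ge2$, let $S_i$ be the domain of the $i$-th link, regarded as a subtournament of both $T_i$ and $T_{i+1}$. Put $S_0=S_q=\emptyset$. Applied to $T_i$ with $A=S_{i-1}$ and $B=S_i$, Lemma 1 gives a link between $S_{i-1}$ and $S_i$.

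By induction, the shorter sequence $S_1,\dots,S_{q-1}$ has faithful orders agreeing along these new links. Extend them to each $T_i$ by Lemma 1. The orders of $T_i$ and $T_{i+1}$ both extend that of $S_i$, as required.

At depth $j$ of the recursion, the $i$-th tournament has at most $\min(|T_i|,|T_{i+j}|)$ elements. It is handled in time $O(1+|T_i|\,|T_{i+j}|)$. Summing over $i$ and $j$ gives the time bound. □

Passing to the overlaps of consecutive constraints is reminiscent of the expansion of PQ-trees by Bläsius and Rutter (2016). Here the tournaments guarantee that no step can fail.

To apply Theorem 3 to graphs, call a map $\varphi$ between tournaments a *projection* if $e\to f\iff\varphi(e)\to\varphi(f)$ whenever $\varphi(e)\ne\varphi(f)$. It need not be surjective. Its fibers are modules, and choosing one element from each nonempty fiber gives a link. If faithful orders agree along this link, then (F1) gives

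$$e<f\iff\varphi(e)<\varphi(f)\qquad\text{whenever }\varphi(e)\ne\varphi(f).\tag{4}$$

Given $X_1,\dots,X_p$, we define two tournaments on $E_r$. In $T_r^-$, two edges are compared by their ends in $X_r$. If these coincide, they are compared by their ends in $X_{r+1}$, and parallel edges are compared by a fixed order. In $T_r^+$ the roles of $X_r$ and $X_{r+1}$ are exchanged. The maps sending an edge to its ends are projections $T_r^-\to X_r$ and $T_r^+\to X_{r+1}$. Moreover, $T_r^-$ and $T_r^+$ differ exactly on the conflicts in $E_r$.

**Theorem 4.** *From any tournaments $X_1,\dots,X_p$ without conflicts, a drawing without crossings can be computed in time $O(n^2)$.*

*Proof.* Here $T_r^-=T_r^+$. Apply Theorem 3 to $X_1,T_1^-,X_2,T_2^-,\dots,X_p$. By (4), both pairs of ends of two independent edges are ordered in the same way as the edges themselves. □

## 4 The Rounding Procedure

A conflict forces us to change a tournament. We first identify changes that faithful orders can follow cheaply. A *move* selects a module $M$ with $|M|\ge2$ and an element $w\in M$, and redirects any of the arcs between $w$ and $M-w$. Its *cost* is $|M|-1$. Since $M$ remains a module, moves are reversible.

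Let $\operatorname{dist}(S,S')$ be the least cost of a sequence of moves from $S$ to $S'$. We shall use two facts without comment. Moves on a module are also moves on the whole tournament. And if two tournaments on $m$ elements agree outside a set of $j$ elements, their distance is at most $j(m-1)$. In particular, it never exceeds $(m-1)^2$.

**Lemma 2.** *Let a move $(M,w)$ turn $S$ into $S'$, and link $S-w$ to $S'-w$ by the identity. Faithful orders of $S$ and $S'$ that agree along this link differ on at most $|M|-1$ pairs.*

*Proof.* Only pairs containing $w$ can differ. Fix $w'\in M-w$. In both orders $M$ is an interval, so an element outside $M$ compares with $w$ as it does with $w'$. □

Reversing a single arc may be expensive, because it may lie in no small module. We therefore sort each tournament partially, in order to create small modules.

Fix a *horizon* $h\in(0,\infty]$. Some elements of a tournament $T$ carry a *clock*, which rings once, at a positive time. We maintain an ordered partition of $T$ into *cells*, starting with a single cell. When $z$ rings, its cell is replaced by up to three cells: the elements of the cell that beat $z$, then $\{z\}$, then the elements of the cell beaten by $z$.

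The *current tournament* agrees with $T$ inside the cells and is directed from left to right between them. Equivalently, a ring at $z$ reverses the arc opposite to $z$ in each directed triangle through $z$. Let $Q(T)$ be the current tournament at time $h$. For a subset $Z$ we write $Q(Z)$ for $Q(T[Z])$, always with the same clocks. If $Z$ is a cell at some time up to $h$, then it is a module of $Q(T)$ and induces $Q(Z)$.

**Lemma 3.** *Let $\varphi:T\to X$ be a projection. Give each element of $X$ the earliest clock in its fiber, and no clock if the fiber has none. Then $\varphi$ is also a projection $Q(T)\to Q(X)$.*

*Proof.* An element that has rung lies in no directed triangle, so letting it ring again has no effect. We may thus let $\varphi(z)$ ring whenever $z$ does, and check that each such step preserves the projection.

Let $\varphi(e)\ne\varphi(f)$. If both differ from $\varphi(z)$, then $z,e,f$ form a directed triangle exactly when their images do. If one of them equals $\varphi(z)$, then neither triple forms a directed triangle. So the arc between $e$ and $f$ is reversed exactly when the arc between their images is. □

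From here through Theorem 5, all elements have independent exponential clocks of rate 1. Given the history up to time $s$, each cell then evolves as a fresh copy of the process with horizon $h-s$. To *mute* an element $y$ is to ignore its clock. The other elements are then sorted exactly as in $T-y$. In estimates we let the process continue beyond $h$. If $h=\infty$, cell sizes at time $h$ contribute nothing and $1/h=0$.

**Lemma 4.** *Mute $y$, and let $m(t)$ be the number of other elements in its cell at time $t$. Given the history up to time $s$,*

$$\mathbb E\int_s^\infty m(t)^2\,dt\le4m(s),\qquad\text{and}\qquad \mathbb E\,m(t)\le\frac4{t-s}\quad\text{for }t>s.$$

*Proof.* Suppose that $i$ elements of the cell beat $y$ and $j$ are beaten by $y$, where $i+j=m$. We count the ordered pairs $(z,u)$ such that $u$ stays with $y$ when $z$ rings. Two elements on the same side of $y$ give exactly one such pair, and two on opposite sides give at most two. The total is at most $\binom i2+\binom j2+2ij\le 3m^2/4$.

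Hence $m$ decreases at an expected rate of at least $m^2/4$, which proves the first bound. By Jensen's inequality, $g(t)=\mathbb E\,m(t)$ satisfies $g'\le-g^2/4$, which proves the second. □

We write $S\oplus S'$ for the disjoint union with all arcs directed from $S$ to $S'$. A bare set in such a sum carries a fixed reference order.

**Lemma 5.** *For every subset $D$ of $T$, we have $\mathbb E\operatorname{dist}(Q(T),\,Q(T-D)\oplus D)\le5|D|\,|T|$.*

*Proof.* Let $D=\{y\}$. If $y$ rings at time $t\le h$, then muting it changes the outcome only inside its cell at time $t$. The change costs at most $m(t)^2$. The clock of $y$ is independent of the muted process and has density at most 1, so by Lemma 4 the expected cost is at most $4|T|$. One more move takes $y$ to the right end. For general $D$, remove the elements one at a time, in decreasing reference order. □

The next lemma is the main estimate. It replaces the size of the tournament by the out-degree of the removed element.

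**Lemma 6.** *If $y$ has out-degree $d_0$ in $T$, then*

$$\mathbb E\operatorname{dist}(Q(T),\,Q(T-y)\oplus y)\le200\,d_0+\min(|T|-1,\ 4/h).$$

*Proof.* Consider the process with $y$ muted. At time $t$, let $Z$ be the cell of $y$ without $y$ itself. Write $Z=P\cup D$, where $P$ beats $y$ and $y$ beats $D$. Put $m=|Z|$ and $d=|D|$. Let $k$ be the number of arcs from $D$ to $P$, and put $\psi=2k+d^2$. These quantities do not increase with time. Finally, let $a(t)$ be the out-degree of $y$ in the current tournament.

*Step 1: three estimates.* In a directed triangle $y\to u\to z\to y$, a ring at $z$ reverses $y\to u$, and a ring at $u$ reverses $z\to y$. The two effects on $a$ cancel in expectation, so

$$\mathbb E\,a(t)=d_0.\tag{5}$$

Rings in $P$ decrease $d$ at total rate $k$, and rings in $D$ decrease it at total rate $d+\binom d2$. The sum is at least $\psi/2$. Hence

$$\mathbb E\int_0^\infty\psi\,dt\le2d_0.\tag{6}$$

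Next, $\psi(t)\le\psi(t/2)$. Given the history up to $t/2$, Lemma 4 bounds the expectation of $t\,m(t)$ by 8. Therefore

$$\mathbb E\int_0^\infty t\,\psi\,m\,dt\le8\,\mathbb E\int_0^\infty\psi(t/2)\,dt\le32d_0.\tag{7}$$

*Step 2: separating $D$ from $P$.* Let $Z,P,D$ be the sets at a time $s\le h$. We claim that, given the history up to $s$,

$$\mathbb E\operatorname{dist}(Q(Z),\,Q(P)\oplus D)\le\mathbb E\Big[6\int_s^h\psi\,m\,dt+d(h)\,m(h)\Big].\tag{8}$$

If no element of $Z$ rings by time $h$, we move the elements of $D$, at cost at most $d(h)m(h)$. Otherwise let $z$ ring first, so that $Q(Z)=Q(L)\oplus z\oplus Q(R)$. The following costs are conditional expectations, with $m$ and $d$ taken just before the ring.

i. Suppose $z\in P$. Then $Q(P)=Q(L\cap P)\oplus z\oplus Q(R\cap P)$, and the elements left in the cell of $y$ are those of $R$. We transform $Q(R)$ into $Q(R\cap P)\oplus(R\cap D)$ recursively. We transform $Q(L)$ into $Q(L\cap P)\oplus(L\cap D)$ by Lemma 5. Then we move the elements of $L\cap D$ to their places. Apart from the recursion, the cost is at most $6|L\cap D|\,m$. Summed over $z\in P$, this is $6km$.

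ii. Suppose $z\in D$. We use Lemma 5 to remove $L\cap D$ from $Q(L)$. In the target, we use it to remove $R\cap P$ from $Q(P)$. Both tournaments now induce $Q(L\cap P)$ on $L\cap P$. Moving the other $d+|R\cap P|$ elements makes them equal, and the recursion ends. The cost is at most $6(d+|R\cap P|)\,m$. Summed over $z\in D$, this is $6(d^2+k)m$.

Each element rings at rate 1. So, until the recursion ends, expected cost accrues at a rate of at most $6\psi m$. This proves (8).

*Step 3: restoring the clock of $y$.* Let $s$ be the time of this clock, which is independent of the muted process. If $s>h$, the cell of $y$ and all cells to its right form a module. One move of cost at most $a(h)+m(h)$ then suffices.

If $s\le h$, then $Q(T)$ has the block $Q(P)\oplus y\oplus Q(D)$ where $Q(T-y)$ has $Q(Z)$, and the two agree elsewhere. We move $y$ to the right end at cost $a(s)$, put $D$ into reference order at cost at most $d(s)^2\le\psi(s)$, and apply (8).

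By (5), the terms involving $a$ contribute $d_0$ in total. Since $s$ has density at most 1, the expected distance is at most

$$d_0+\mathbb E\,m(h)+\mathbb E\int_0^h\psi\,ds+6\,\mathbb E\int_0^h t\,\psi\,m\,dt+h\,d_0\,\mathbb E\,m(h),$$

where the last term is absent if $h=\infty$. By (6), (7) and Lemma 4, this is at most $(1+2+192+4)\,d_0+\min(|T|-1,4/h)$. □

**Theorem 5.** *If two tournaments $T,T'$ on the same set differ on $\ell$ pairs, then*

$$\mathbb E\operatorname{dist}(Q(T),Q(T'))\le(433+4/h)\,\ell.$$

*A sequence of moves satisfying this bound can be computed in polynomial time from the list of elements that ring by time $h$, in order of ringing.*

*Proof.* By the triangle inequality we may assume that $T$ and $T'$ differ on one pair $\{x,y\}$. Mute both elements. The two processes then have the same cells. Let $m(t)$ count the elements other than $x,y$ in the cell of $y$. Lemma 4, applied to $T-x$, gives $\mathbb E\,m(t)\le4/t$.

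While $x$ and $y$ share a cell, let $\delta(t)$ count the other elements of that cell that beat exactly one of them. Afterwards put $\delta(t)=0$. A ring at such an element separates $x$ from $y$, which can happen only once. Hence $\mathbb E\int_0^\infty\delta\,dt\le1$.

Let $s$ be the earlier of the clocks of $x$ and $y$. It is independent of the muted process and has density at most 2. If $x$ and $y$ are separated before time $\min(s,h)$, then $Q(T)=Q(T')$. If they are not and $s>h$, one move of cost $m(h)+1$ suffices.

In the remaining case, suppose that $x$ rings at time $s\le h$ and splits the rest of the cell, apart from $y$, into $L$ and $R$. On this cell the two outcomes are

$$Q(L+y)\oplus x\oplus Q(R)\qquad\text{and}\qquad Q(L)\oplus x\oplus Q(R+y).$$

The out-degree of $y$ in $L+y$ and its in-degree in $R+y$ add up to $\delta(s)$. Apply Lemma 6 to $L+y$ and its mirror image to $R+y$, and then exchange $x$ and $y$. The conditional expected cost is at most

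$$200\,\delta(s)+2\min\big(m(s),\,4/(h-s)\big)+1.$$

For fixed $s$, the minimum has expectation at most $\min(4/s,\,4/(h-s))\le8/h$. The two cases that contribute a term 1 exclude each other. Altogether the expected cost is at most $4/h+1+400+32$.

All moves used above and in Lemmas 5 and 6 are explicit and depend only on the list of rings. Their number is polynomial, since the recursion in Step 2 follows a single chain of cells. □

We can now prove the main result.

**Theorem 6.** *Let $G$ be a proper layered graph of defect $b$, and let $X_1,\dots,X_p$ be tournaments with $\ell_r$ conflicts in $E_r$. In randomized polynomial time one can compute a drawing whose expected number of crossings in $E_r$ is at most $(1200+11b)\,\ell_r$ for every $r$. In particular,*

$$\tau(G)\le\operatorname{cr}(G)\le(1200+11\,b(G))\,\tau(G).$$

*For balanced graphs the factor can be replaced by 433.*

*Proof.* Take $F(G)$ edge-disjoint full paths and give them independent exponential clocks of rate 1. An edge on one of these paths inherits its clock. A node receives the earliest clock of a path through it. All other edges and nodes have no clock. Put $h=\ln(1+1/b)$, or $h=\infty$ if $b=0$. In effect, each path is selected with probability $1/(b+1)$, and the selected paths ring in random order.

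By Lemma 3, the maps sending an edge to its ends are projections $Q(T_r^-)\to Q(X_r)$ and $Q(T_r^+)\to Q(X_{r+1})$. Form the sequence

$$Q(X_1),\ Q(T_1^-),\ \dots,\ Q(T_1^+),\ Q(X_2),\ Q(T_2^-),\ \dots,\ Q(X_p),$$

in which $Q(T_r^-)$ is joined to $Q(T_r^+)$ by the moves of Theorem 5. Link consecutive members by the projections or as in Lemma 2. Apply Theorem 3, and draw $V_r$ in the resulting order of $Q(X_r)$.

By (4), two crossing edges of $E_r$ are ordered differently in $Q(T_r^-)$ and $Q(T_r^+)$. By Lemma 2, the number of such pairs is at most the total cost $\Lambda_r$ of the moves between these tournaments.

If $b=0$, every edge has a clock, and Theorem 5 gives $\mathbb E\Lambda_r\le433\,\ell_r$. Otherwise at most $b$ edges of $E_r$ have no clock. For the analysis, give them fictitious independent clocks of rate 1. With probability at least $(1+1/b)^{-b}\ge1/e$, none of these rings by time $h$. Conditioned on this event, the list of rings has the same distribution as in the algorithm. Since $\Lambda_r\ge0$ and $1/h\le b+1$, we obtain

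$$\mathbb E\Lambda_r\le e\,(433+4(b+1))\,\ell_r\le(1200+11b)\,\ell_r.\qquad\square$$

By Theorems 1 and 6, the worst ratio $\operatorname{cr}(G)/\tau(G)$ over graphs of defect at most $b$ is $\Theta(1+b)$.

For balanced graphs the algorithm is particularly simple. Every non-isolated node ends in a cell of its own, and by (F2) the drawing follows the order of the cells. Thus it suffices to run QuickSort on each layer, taking the pivots from one common random order of the paths.

## 5 Separation Procedures and Approximation Algorithms

Following Healy and Kuusik (1999), we form an auxiliary graph whose nodes are the ordered pairs $(u,v)$ of distinct nodes in a common layer. Each independent pair $e=uu'$, $f=vv'$ in some $E_r$ gives two edges with label $\{e,f\}$. One joins $(u,v)$ to $(u',v')$, and the other joins $(v,u)$ to $(v',u')$. For each path $W$ from a node $(u,v)$ to its mirror image $(v,u)$ we have the *exchange inequality*

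$$\sum_{\{e,f\}\text{ on }W}c_{ef}\ge1,\tag{9}$$

where labels are counted with multiplicity. It is valid because the order of the pair must change somewhere along $W$. The cycle and 3-claw facets in Theorems 9 and 11 of Jünger et al. (1997) are of this form. The whole class can be separated by shortest path computations.

*Min UnCut* is the problem of assigning binary values to variables so as to minimize the weight of violated constraints, where each constraint requires two variables to be equal or to be different.

**Theorem 7. [Agarwal et al., 2005, Garg et al., 1996]** *Min UnCut on $N$ variables has a randomized polynomial-time $O(\sqrt{\log N})$-approximation. A fractional multicut for $N$ terminal pairs in an undirected graph can be rounded in polynomial time to a multicut of at most $O(\log(N+1))$ times its cost.*

**Theorem 8.** *For proper layered graphs of defect $b$, with any number of layers:*

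*(i) (MLCM) has a randomized polynomial-time $O((1+b)\sqrt{\log n})$-approximation.*

*(ii) The linear program $\min\{\sum c_{ef}: c\ge0,\ c\text{ satisfies (9)}\}$ has integrality gap $O((1+b)\log n)$ with respect to $\operatorname{cr}(G)$.*

*Proof.* Computing $\tau(G)$ is a Min UnCut problem on at most $n^2$ variables. So (i) follows from Theorems 7 and 6.

For (ii), a feasible vector $c$ is a fractional multicut of cost $2\sum c_{ef}$, separating each node of the auxiliary graph from its mirror image. Round it, and delete both edges of each label that occurs in the multicut. Mirroring is an automorphism of the remaining graph and fixes no component. Choose one component from each mirror pair, and put $u\to v$ if $(u,v)$ lies in a chosen component. Only deleted labels can be conflicts of these tournaments. Now apply Theorem 6. □

On balanced graphs, any better algorithm for Min UnCut improves (i). The converse also holds. The heavy central bundle in the following reduction is borrowed from the treatment of tanglegrams by Buchin et al. (2012).

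**Theorem 9.** *Let $\rho$ be nondecreasing. A polynomial-time $\rho(n)$-approximation for (MLCM) on balanced graphs gives a $2\rho(N^{O(1)})$-approximation for unweighted Min UnCut instances of size $N$.*

*Proof.* An equality can be replaced by two inequalities through a new variable. So the instance is a graph $H$ with $\nu$ nodes and $m$ edges, and we seek a bipartition with few uncut edges. We may assume that $H$ is not bipartite. Put $W=4m^2\nu$ and $K=4m\nu W$, so that $W^2=mK$.

We construct $G$ from a *trunk*, a full path of initial multiplicity $K+4\nu W$. For each node $i$ of $H$ we use two consecutive edge sets. In the first, the trunk sends $W$ edges to each of two new nodes. These begin *strands* $i^0$ and $i^1$, which continue to the last layer. In the second, the trunk sends another $W$ edges to each of these two strands. Afterwards we use one edge set for each edge $ij$ of $H$, in which a single edge leads from strand $i^0$ to strand $j^1$.

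The multiplicities along the trunk and strands are determined by flow conservation. In the second phase the trunk has multiplicity $K$, and the strands have total multiplicity at most $4\nu W$. All bundles other than the $m$ single edges have multiplicity at least $W$, and we call them heavy.

Consider a bipartition with $u\ge1$ uncut edges. Start each pair of strands next to the trunk, with $i^0$ on the side given by the class of $i$ and $i^1$ on the other side. No two heavy bundles cross. The single edge for $ij$ crosses the trunk exactly when $ij$ is uncut. The drawing has at most $Ku+4\nu Wm\le2Ku$ crossings.

Conversely, take a drawing with $C$ crossings. If two heavy bundles cross, then $C\ge mK$, and every bipartition has at most $C/K$ uncut edges. Otherwise every strand stays on one side of the trunk. The strands $i^0$ and $i^1$ lie on opposite sides, since otherwise the second bundle sent to the farther one would cross the nearer one. The sides of the strands $i^0$ then give a bipartition with at most $C/K$ uncut edges. □

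Theorem 6 bounds each $E_r$ separately, so flow conservation is only needed up to a rescaling of each edge set. This also lets us treat weights. Let the edges have positive integer weights $w_e$, written in binary, and let a crossing of $e$ and $f$ cost $w_ew_f$.

**Theorem 10.** *Suppose we are given positive integers $\phi_e$ that satisfy flow conservation at all inner nodes, such that $\phi_e/w_e$ varies by a factor of at most $\kappa$ within each $E_r$. Then the weighted problem has a randomized polynomial-time $O(\kappa^2\sqrt{\log n})$-approximation.*

*Proof.* Approximate the relaxed weighted problem by Theorem 7. Replace each edge $e$ by $\phi_e$ parallel edges, and apply Theorem 6 to the resulting balanced graph. Within each $E_r$, converting from $w$ to $\phi$ and back loses a factor of at most $\kappa^2$.

The parallel edges need not be listed. The flow decomposes into at most $|E|$ bundles of identical paths, and QuickSort on the layers depends only on the first ring in each bundle. The order of these rings is obtained by drawing the bundles without replacement, with probabilities proportional to their sizes. □

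For a Sankey diagram with conservation at all inner nodes, take $\phi=w$ and $\kappa=1$. We also have $\kappa=1$ for an unweighted graph in which the nodes of each inner layer have a common positive up-degree and a common positive down-degree. There we take $\phi_e$ proportional to $1/|E_r|$ on $E_r$. This covers Boolean lattices and the face lattices of cubes in all dimensions.

We finally turn to storylines, in the formulation with tree constraints of Gronemann et al. (2016). There are $k$ characters, each present during an interval of the times $1,\dots,p$. The set $U_r$ of characters present at time $r$ comes with a laminar family of *groups*. A layout orders each $U_r$ so that every group is an interval. A crossing is a pair in $U_r\cap U_{r+1}$ that is ordered differently at the two times. Kostitsyna et al. (2015) gave an exact algorithm for bounded $k$, and van Dijk et al. (2016) gave approximations for the different objective of block crossings. Let $n$ be the input size and OPT the minimum number of crossings.

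**Theorem 11.** *Suppose that at each time at most $b$ of the characters present are not present throughout. Then storyline crossing minimization has a randomized polynomial-time $O((1+b)\sqrt{\log n})$-approximation. Without any such assumption, a layout with $O(\sqrt{\log n})\,\mathrm{OPT}+O(k^2)$ expected crossings can be computed in randomized polynomial time.*

*Proof.* Relax the order of $U_r$ to a tournament $T_r$ in which every group is a module. This condition consists of equations $x_{uw}=x_{vw}$. After identifying variables we have a Min UnCut problem. Theorem 7 gives tournaments with $O(\sqrt{\log n})\,\mathrm{OPT}$ disagreements between consecutive times.

Give clocks to the characters that are present throughout, and choose $h$ as in Theorem 6. Lemma 3, applied to the contraction of a group, shows that the group is a module of $Q(T_r)$. Put $I_r=U_r\cap U_{r+1}$. Applied to the inclusions of $I_r$, the same lemma shows that $Q(T_r[I_r])$ and $Q(T_{r+1}[I_r])$ are subtournaments of $Q(T_r)$ and $Q(T_{r+1})$, respectively. Join these two subtournaments by the moves of Theorem 5, and apply Theorem 3 to the whole sequence. By (F1) we obtain a layout, and its crossings are bounded exactly as in the proof of Theorem 6.

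For the second statement, extend each $T_r$ to all characters by placing the absent ones last, in a fixed order. The groups remain modules. A pair acquires an additional disagreement only when one of its members enters or leaves, so at most $4\binom k2$ disagreements are added. Round with $b=0$, and delete the absent characters. □
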